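# The Cost of Parameter-Independent Stability Certificates in Rational Approximation of Parametric Transfer Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlucci recently characterized the stability of parameterized rational models by a parameter-independent certificate, computed through a Bernstein relaxation that becomes exact as its degree grows. This paper determines how large that degree must be. Consider a model that depends polynomially on one parameter, in the standard realization. The least degree is the squared dynamic range of its optimally equalized denominator, up to factors polynomial in the order, the parameter degree, the inverse pole margin and the parametric sensitivity. The lower bound holds for every rational parameterization. For the denominator $(s+1+\vartheta)^\nu$, $\vartheta\in[0,1]$, the least degree is $2^\nu$, and the best polygonal relaxation needs $2^{\nu/2}$ matrix inequalities, both up to polynomial factors. We also bound from both sides the trade-off between order and degree for a tunable all-pass filter of order $2n$ and damping $\varepsilon$. For fixed $\varepsilon$ and large $n$, a certified approximant with uniform error at most $1/2$ needs either a degree exponential in $n$ or an order at least proportional to $n/\varepsilon$. A model with fixed poles already achieves that order.

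## 1 Introduction

Reduced models of linear systems are often obtained by fitting a rational function to samples of a transfer function. When the system depends on a design parameter $\vartheta\in[0,1]$, the Parameterized Sanathanan-Koerner iteration [15] uses the structure

$$
H(s,\vartheta)=\frac{\alpha(s,\vartheta)}{\beta(s,\vartheta)}
=\frac{\alpha_0(\vartheta)+\sum_{i=1}^{\nu}\alpha_i(\vartheta)/(s-\sigma_i)}{\beta_0(\vartheta)+\sum_{i=1}^{\nu}\beta_i(\vartheta)/(s-\sigma_i)}. \tag{1}
$$

The basis poles $\sigma_i$ are distinct and have negative real part, and $\nu$ is the *order*. The model is *stable* if, for every $\vartheta$, the denominator $\beta$ has no zero in the closed right half-plane or at infinity.

The methods of [2, 16] obtain stability by making $\beta$ positive real, which excludes many stable models. Carlucci [4] replaced this requirement with a necessary and sufficient criterion, based on a certificate matrix that does not depend on $\vartheta$. The criterion is reduced to finitely many Linear Matrix Inequalities (LMIs) by a Bernstein relaxation of degree $\bar\delta$. Every stable model is accepted once $\bar\delta$ is large enough. No estimate of this degree in terms of the model is given in [4], and the experiments use $\bar\delta=6$.

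This paper shows that the required degree can be exponential in the order, even with one parameter and real poles in $[-2,-1]$. Changing the basis functions, enlarging their realization or subdividing the parameter interval does not remove the exponential growth.

### 1.1 Notation and Definitions

We write $\mathrm j$ for the imaginary unit, $\mathbb C_+$ for the open right half-plane, $^*$ for the conjugate transpose and $(x;y)$ for stacked vectors. For $X\succ0$, let $\|g\|_X^2=g^*Xg$. A *Lyapunov matrix* for $A$ is a matrix $X\succ0$ with $A^*X+XA\prec0$. The letters $c,C$ denote positive absolute constants, which may change between formulas and have not been optimized.

### 1.2 Model Parameterization

As in [4], a *parameterization* is a row of basis functions with a realization

$$
\varphi(\vartheta)=\eta[\Theta(\vartheta)-\Pi]^{-1}B_\theta ,
$$

where $\Theta$ is affine and $\Theta(\vartheta)-\Pi$ is nonsingular on $[0,1]$. The realization may have any size and need not be minimal. The coefficients in (1) are $\alpha_i=\varphi\boldsymbol\alpha_i$ and $\beta_i=\varphi\boldsymbol\beta_i$, with complex vectors $\boldsymbol\alpha_i,\boldsymbol\beta_i$.

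The *standard polynomial parameterization* of degree $d\ge1$ is $\varphi=(1,\vartheta,\dots,\vartheta^d)$. It is realized in [4] by

$$
\Theta=\vartheta Z,\qquad \Pi=B_\theta=I_{d+1},\qquad \eta=(-1,0,\dots,0),
$$

where $Z$ has ones on the superdiagonal and zeros elsewhere.

## 2 Problem Statement

Let $\Sigma=\operatorname{diag}(\sigma_i)$, let $b$ be the vector of $\nu$ ones, and put $A_{21}=B_\theta(\boldsymbol\beta_1\cdots\boldsymbol\beta_\nu)$ and $b_\theta=B_\theta\boldsymbol\beta_0$. Define the matrices $K$ and $M(\vartheta)$ by

$$
\begin{aligned}
K(g;v;u)&=(\Sigma g+bu;\ A_{21}g+\Pi v+b_\theta u;\ g;\ v),\\
M(\vartheta)(f;g;v)&=(f;\ \Theta(\vartheta)v;\ g;\ v).
\end{aligned}
$$

Let $\Gamma$ be the matrix of the Hermitian form $|\eta v|^2$ in $(g;v;u)$, and let $S(X)$ be that of $2\operatorname{Re}g^*Xf$ in $(f;g;v)$. For a Hermitian matrix $P$, write

$$
W(\vartheta)=M(\vartheta)^*PM(\vartheta)=W_0+\vartheta W_1+\vartheta^2W_2 .
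$$

**Proposition 1** ([4, Prop. 2]). *The model is stable if and only if there are a Hermitian $P$ and $\mu>0$ such that*

$$
\mu\Gamma-K^*PK\succ0 \tag{2}
$$

*and, for each $\vartheta\in[0,1]$, $W(\vartheta)\succeq S(X)$ holds for some $X\succeq0$.*

The second condition involves $\vartheta$ only through the point $p(\vartheta)=(\vartheta,\vartheta^2)$. It can therefore be enforced at the vertices of a polygon.

**Definition 1.** A *polygonal relaxation* consists of $N$ points $p_i=(x_i,y_i)$ whose convex hull $\Omega$ contains $p([0,1])$. It *certifies* $\beta$ if (2) can be satisfied together with

$$
W_0+x_iW_1+y_iW_2\succeq S(X_i),\qquad X_i\succeq0,\qquad\text{for all }i. \tag{3}
$$

The degree-$\bar\delta$ Bernstein relaxation of [4] is exactly the case

$$
p_i=\left(\frac i{\bar\delta},\ \frac{i(i-1)}{\bar\delta(\bar\delta-1)}\right),\qquad i=0,\dots,\bar\delta,\quad\bar\delta\ge2. \tag{4}
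$$

These polygons shrink under degree elevation, so a model certified at one degree is certified at all higher degrees. Coefficient tests in B-spline bases, and Bernstein tests on arbitrary subdivisions of $[0,1]$, are also polygonal. The points may be chosen after the model is known.

To state the results only once, we define the *resolution* $r$ as $\bar\delta$ for the Bernstein relaxation and as $N^2$ for a general polygonal relaxation. Every statement about $r$ holds under both readings.

**Main Problem.** Find the least resolution that certifies a given stable denominator. Given only a target transfer function, find the least resolution that certifies some accurate model of a prescribed order.

### 2.1 Outline and Contributions

After the background in Section 3, the paper proceeds as follows.

- a) Section 4 derives inequalities that every certified denominator satisfies, whatever its parameterization.
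- b) Section 5 determines the least resolution, up to polynomial factors, for every stable model in the standard polynomial parameterization.
- c) Section 6 gives lower and upper bounds on the trade-off between order and resolution for a tunable filter.
- d) Section 7 presents three examples. One is accepted by the conservative test of [2] without degree elevation, yet needs a degree exponential in $d$ in the test of [4].

## 3 Preliminaries and Background

### 3.1 Realization of the model poles

Let $\beta$ be stable. Put $q(s)=\prod_i(s-\sigma_i)$, $\psi(s)=(sI-\Sigma)^{-1}b$ and $\boldsymbol c(\vartheta)=(\beta_1(\vartheta),\dots,\beta_\nu(\vartheta))$, so that $\beta=\beta_0+\boldsymbol c\psi$. Since $\beta_0(\vartheta)\ne0$, we can define

$$
A(\vartheta)=\Sigma-\frac{b\,\boldsymbol c(\vartheta)}{\beta_0(\vartheta)},\qquad
\phi_\vartheta(s)=\frac{[sI-A(\vartheta)]^{-1}b}{\beta_0(\vartheta)} .
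$$

The determinant formula for rank-one updates and the identity $(sI-A)\psi=b\beta/\beta_0$ give

$$
q(s)\beta(s,\vartheta)=\beta_0(\vartheta)\det[sI-A(\vartheta)],\qquad
\psi(s)=\beta(s,\vartheta)\,\phi_\vartheta(s). \tag{5}
$$

In particular, $A(\vartheta)$ is Hurwitz. We use the following classical facts.

- *Von Neumann's inequality.* If $X$ is a Lyapunov matrix for $A$, and $f$ is rational and bounded on the closed left half-plane, then $\|f(A)\|_X\le\sup_\omega|f(\mathrm j\omega)|$.
- *Strict KYP lemma* [12]. Let $F$ be a Hermitian form with $F((\mathrm j\omega I-\Sigma)^{-1}Bw,w)>0$ for all $w\ne0$ and $\omega\in\mathbb R\cup\{\infty\}$. Then some Hermitian $X$ satisfies $F(g,w)>2\operatorname{Re}g^*X(\Sigma g+Bw)$ for all $(g,w)\ne0$.
- *Finsler's lemma.* If a Hermitian $F$ is positive definite on the kernel of $G\succeq0$, then $F+\mu G\succ0$ for all large $\mu$.
- *Markov's inequality.* A polynomial $f$ of degree at most $d$ satisfies $\max_J|f'|\le2d^2|J|^{-1}\max_J|f|$ on every interval $J$.
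- *John's theorem.* For every norm on $\mathbb C^m$ there is a Hermitian norm $\|\cdot\|_*$ with $\|\cdot\|_*\le\|\cdot\|\le\sqrt m\,\|\cdot\|_*$.

### 3.2 Review of Degree Bounds

Proposition 1 builds on the full-block S-procedure [13], and its relaxation follows Scherer [14]. For a *given* positive polynomial, Powers and Reznick [11] and de Klerk and Laurent [6] show that a Pólya or Bernstein degree inversely proportional to its minimum suffices. Oishi [10] gives upper bounds on the error of region-dividing relaxations. Recent optimal degree bounds for sums of squares [3] also concern a given polynomial. The exponential lower bounds of [17] concern the degree of Lyapunov functions for nonlinear systems.

These results give no lower bound for (2)–(3). Here the polynomial $W$ is a decision variable, and the realization that determines its size is free. We know of no earlier lower bound for this relaxation. Nor is the underlying decision problem hard: with one parameter, stability reduces through the Hermite matrix to univariate polynomial positivity (cf. [7]).

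Several ingredients below are borrowed. Comparing two points along a chord is the idea of Hilbert's projective metric [1], and the determinant argument is that of Kiefer and Wolfowitz [9]. Extracting Lyapunov matrices from a multiplier and building multipliers from penalty terms are standard for the S-procedure [13]. The quadratic advantage of subdivision over degree elevation is classical [5].

## 4 Necessary Conditions for Certification

A certificate supplies a Lyapunov matrix at every parameter value.

**Lemma 1.** *Let $\beta$ be stable and let (2) hold. If $X$ is Hermitian and $W(\vartheta)\succeq S(X)$, then $X$ is a Lyapunov matrix for $A(\vartheta)$. Moreover, for $s,s'\in\mathbb C_+$,*

$$
\|\phi_\vartheta(s)\|_X\le\sup_\omega\frac{|s'-\mathrm j\omega|}{|s-\mathrm j\omega|}\ \|\phi_\vartheta(s')\|_X. \tag{6}
$$

*Proof.* Given $g\ne0$, put $u=-\boldsymbol cg/\beta_0$, $v=(\Theta-\Pi)^{-1}(A_{21}g+b_\theta u)$ and $\xi=(Ag;g;v)$. Then $\eta v=\boldsymbol cg+\beta_0u=0$ and $K(g;v;u)=M\xi$. By (2),

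$$
2\operatorname{Re}g^*XAg\le\xi^*W\xi<0 .
$$

Since $A$ is Hurwitz, $X\succ0$. Inequality (6) is von Neumann's inequality for $f(z)=(s'-z)/(s-z)$. ∎

The constraints (3) are linear in $(p_i,X_i)$, so they hold throughout

$$
\mathcal C=\operatorname{conv}\{(p_i,X_i)\}.
$$

A polygon must extend beyond the parabola $p([0,1])$. A point of the parabola can then be written as a convex combination that gives positive weight to distant points. This forces Lyapunov matrices at distant parameter values to be comparable. To express the consequence for $\beta$, define

$$
\kappa(s,s';\vartheta,\vartheta')=\left|\frac{\beta(s,\vartheta)\beta(s',\vartheta')}{\beta(s,\vartheta')\beta(s',\vartheta)}\right|,\qquad
\Delta(s,s')=\frac{|s^*+s'|+|s-s'|}{|s^*+s'|-|s-s'|}.
$$

Factors of $\beta$ that depend only on $s$ or only on $\vartheta$ cancel in the cross ratio $\kappa$. In particular, $\kappa$ does not depend on the basis poles.

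**Proposition 2.** *If $\beta$ is certified by the Bernstein relaxation of degree $\bar\delta\ge4$, in any parameterization, then*

$$
\kappa(s,s';\tfrac34,\tfrac14)\le(2\bar\delta+2)\,\Delta(s,s')\qquad\text{for all }s,s'\in\mathbb C_+ .
$$

*Proof.* See Appendix A. ∎

The next statement compares most parameter values at once.

**Proposition 3.** *Let $\beta$ be certified with resolution $r$, in any parameterization, and let $0<h\le1/4$. There are a matrix $\bar X\succ0$ and a set $E\subseteq[h,1-h]$, whose complement in $[h,1-h]$ has measure at most $h/2$, with the following property. For each $\vartheta\in E$, $A(\vartheta)$ has a Lyapunov matrix $X_\vartheta$ such that*

$$
\frac{h^2}{80r}\,\bar X\preceq X_\vartheta\preceq\nu\bar X .
$$

*Proof.* See Appendix A. ∎

**Remark 1.** With several parameters, fix all but one. Average the constraints of [4] over the indices of the fixed parameters, using the Bernstein polynomials as weights. This gives (3)–(4) for the restricted model. All our lower bounds on $\bar\delta$ therefore apply along every coordinate line of the parameter cube.

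## 5 The Least Relaxation Degree

Proposition 3 suggests measuring how far $|\beta|$ is from a product of a function of frequency and a function of the parameter.

**Definition 2.** The *equalized dynamic range* of a stable denominator is

$$
\chi=\inf_{a:\mathbb R\to(0,\infty)}\ \sup_{\vartheta\in[0,1]}\ \frac{\sup_\omega a(\omega)|\beta(\mathrm j\omega,\vartheta)|}{\inf_\omega a(\omega)|\beta(\mathrm j\omega,\vartheta)|}.
$$

Two regularity constants are also needed.

- The *sensitivity* $\ell\ge1$ satisfies $|\partial_\vartheta\beta|\le\ell|\beta|$ on $\mathrm j\mathbb R\times[0,1]$.
- The *inverse pole margin* $Q\ge1$ satisfies $|(1+\lambda)/(1-\lambda)|\le1-1/Q$ for every eigenvalue $\lambda$ of every $A(\vartheta)$.

Both are finite for a stable model.

**Proposition 4.** *Let $\beta$ be stable.*

*a) In any parameterization, a relaxation that certifies $\beta$ has resolution*

$$
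r\ge\frac{c\,\chi^2}{\nu^3Q^2\ell^2}.
$$

*b) In the standard polynomial parameterization of degree $d$, $\beta$ is certified with some resolution*

$$
r\le C\,d^5\ell^2\chi^2 .
$$

*Proof.* See Appendix B. ∎

In the setting of b), up to factors polynomial in $\nu,d,Q,\ell$, the least Bernstein degree is thus $\chi^2$ and the least number of vertices is $\chi$. The polygon used in the proof comes from uniform subdivision. Adaptive subdivision or a larger realization can improve on it by at most such polynomial factors.

## 6 Trade-off between Order and Degree

A fitting algorithm need not reproduce the true denominator. It may spend extra poles on a model that is easier to certify. We quantify this possibility for the all-pass filter

$$
\breve H(s,\vartheta)=\left(\frac{(s-\varepsilon)^2+\omega_\vartheta^2}{(s+\varepsilon)^2+\omega_\vartheta^2}\right)^{n},\qquad \omega_\vartheta=\tfrac12+\vartheta, \tag{7}
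$$

which is itself a stable model of order $2n$.

**Proposition 5.** *Let $n\ge2$ and $0<\varepsilon\le1/4$.*

*a) Let $H$ have order $\nu$, any basis poles and any parameterization. Suppose $|H-\breve H|\le1/2$ on $\mathrm j\mathbb R\times[0,1]$. If its denominator is certified with resolution $r$, then*

$$
r\ge\frac1\nu\left(\frac{c\,n}{\nu\varepsilon}\right)^{2n-3}.
$$

*b) If $2n\le\nu\le2n/\varepsilon$, then $\breve H$ has an exact representation of order at most $\nu$, in a standard polynomial parameterization of degree at most $\nu$, that is certified with*

$$
r\le C\left(\frac n\varepsilon\right)^{9}\left(\frac{36\,n}{\nu\varepsilon}\right)^{2n}.
$$

*c) Some polynomially parameterized model with $\beta\equiv1$ and order at most $25n/\varepsilon$ satisfies $|H-\breve H|\le1/2$ on $\mathrm j\mathbb R\times[0,1]$.*

*Proof.* See Appendix C. ∎

Solving a) for the order gives

$$
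\nu\ge\frac{c\,n}{\varepsilon}\left(\frac{\varepsilon}{nr}\right)^{1/(2n-2)} .
$$

Hence $\bar\delta\le4^n\varepsilon$ forces $\nu\ge cn/\varepsilon$. In that range, moving poles save at most a constant factor in order over the fixed poles of part c), although a stable model of order $2n$ exists.

## 7 Examples

### 7.1 Cascade of first-order sections

Consider $\nu$ identical low-pass sections whose corner frequency is tuned over one octave:

$$
\beta(s,\vartheta)=\frac{(s+1+\vartheta)^\nu}{q(s)}. \tag{8}
$$

**Proposition 6.** *In the standard polynomial parameterization of degree $\nu$, the least resolution that certifies (8) satisfies*

$$
c\,\nu^{-5}\,2^\nu\le r\le C\,\nu^7\,2^\nu .
$$

*The lower bound holds in every parameterization. If the constraints $X_i\succeq0$ are dropped from (3), the Bernstein relaxation still needs $\bar\delta\ge c\,(1.14)^\nu/\nu$ in every parameterization.*

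*Proof.* See Appendix D. ∎

### 7.2 Repeated Penzl resonance

The parametric Penzl benchmark [8], used in [4], has the moving poles $-1\pm\mathrm j(50+100\vartheta)$. After frequency is divided by $100$, a cascade of $n$ such resonances has denominator $D^n$, where $D=(s+\varepsilon)^2+\omega_\vartheta^2$ and $\varepsilon=0.01$.

Take $s=\varepsilon+0.75\mathrm j$ and $s'=\varepsilon+1.25\mathrm j$. Direct evaluation gives

$$
|D(s,\tfrac34)D(s',\tfrac14)|\ge1,\qquad
|D(s,\tfrac14)D(s',\tfrac34)|\le\tfrac1{666},\qquad
\Delta(s,s')\le2502 .
$$

Proposition 2 yields $2\bar\delta+2\ge666^n/2502$ for $n\ge2$.

| Resonances $n$ | Order | Lower bound on $\bar\delta$ |
|---|---|---|
| 2 | 4 | $88$ |
| 3 | 6 | $5.9\cdot10^4$ |
| 4 | 8 | $3.9\cdot10^7$ |

These bounds hold in any parameterization and with any number of additional fixed poles. For $n=1$, the benchmark itself, this calculation imposes no restriction.

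### 7.3 A positive real denominator of order two

For $d\ge4$ and small $\varepsilon>0$, let

$$
\beta(s,\vartheta)=\varepsilon+\vartheta^d\frac{s}{1+\varepsilon s}+\frac{(1-\vartheta)^d}{s+\varepsilon}.
$$

Each degree-$d$ Bernstein coefficient of $\beta$ is a stable function of $s$ with real part at least $\varepsilon$ on the imaginary axis. By the KYP lemma, the test of [2] accepts $\beta$ without degree elevation.

Take $s=3^{d/2}$ and $s'=1/s$, so that $\Delta=3^d$. As $\varepsilon\to0$,

$$
\kappa(s,s';\tfrac34,\tfrac14)\to\frac{(s^3+1/s)^2}{4s^2}>\frac{9^d}4 .
$$

For small $\varepsilon$, Proposition 2 therefore requires $2\bar\delta+2\ge3^d/4$. Thus at no fixed degree does the relaxation of [4] accept all the models accepted by [2], even at order two. The degree $\bar\delta=6$ already fails for $d=4$.

## 8 Conclusions and Outlook

The criterion of [4] is exact and its relaxation converges, but the required degree is governed by $\chi^2$, which can be exponential in the order for well-damped models. Subdivision reduces the number of LMIs from about $\chi^2$ to about $\chi$. No polygonal relaxation does better by more than the polynomial factors of Proposition 4.

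The lower bounds use the quadratic dependence of $W$ on the parameter and the enforcement of the constraints at vertices. They do not cover sum-of-squares relaxations or parameter-dependent certificates, which are the natural ways to avoid them. With several parameters, Remark 1 gives lower bounds, and matching upper bounds remain open.

## Appendix A. Proofs of Propositions 2 and 3

For $t\in[0,1]$, define the *gap* $\tau_\Omega(t)=\max\{\tau:(t,t^2-\tau)\in\Omega\}$. By convexity, $(t,t^2-\tau)\in\Omega$ whenever $0\le\tau\le\tau_\Omega(t)$.

**Lemma 2.** *For the Bernstein polygon,*

$$
\tau_\Omega(t)\ge\frac{t(1-t)-1/(4\bar\delta)}{\bar\delta-1},\qquad
\tau_\Omega(t)\ge\frac{\min(t,1-t)^2}{2\bar\delta}. \tag{9}
$$

*For any polygonal relaxation with $N$ points, the set $\{t:\tau_\Omega(t)<\tau\}$ has measure at most $2N\sqrt\tau$.*

*Proof.* The points (4) lie on the curve $y=(\bar\delta x^2-x)/(\bar\delta-1)$. The segment joining two consecutive points exceeds this curve by at most $1/(4\bar\delta(\bar\delta-1))$. This gives the first bound.

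The map $(x,y)\mapsto(1-x,1-2x+y)$ permutes the points and preserves $x^2-y$, so we may assume $t\le1/2$ for the second bound. If $t\le1/\bar\delta$, then $(t,0)\in\Omega$ and the gap is at least $t^2$. Otherwise the first bound is at least $t/(4\bar\delta)\ge t^2/(2\bar\delta)$.

For a general polygon, $[0,1]$ splits into at most $N$ intervals on which the gap has the form $(t-t_0)^2-t_1$. Such a function lies in $[0,\tau)$ on a set of measure at most $2\sqrt\tau$. ∎

*Proof of Proposition 2.* Let $X,X'$ be any Lyapunov matrices for $A(\vartheta),A(\vartheta')$. By (5), $|\beta(s,\vartheta)|=\|\psi(s)\|_X/\|\phi_\vartheta(s)\|_X$, and likewise for $\vartheta'$. Two applications of (6) give

$$
\kappa(s,s';\vartheta,\vartheta')\le
\frac{\|\psi(s)\|_X}{\|\psi(s)\|_{X'}}\,\frac{\|\psi(s')\|_{X'}}{\|\psi(s')\|_{X}}\,\Delta(s,s'). \tag{10}
$$

To see that the product of the two suprema is $\Delta$, put $z=(\mathrm j\omega-s)/(\mathrm j\omega+s^*)$ and $z'=(s'-s)/(s'+s^*)$. Then $|s'-\mathrm j\omega|/|s-\mathrm j\omega|$ is a constant times $|z-z'|$. On $|z|=1$, the latter ranges between $1-|z'|$ and $1+|z'|$.

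Let $\varrho=2\bar\delta+2$, and extend the chord from $p(\frac14)$ to $p(\frac34)$ to the points

$$
p_+=\frac{\varrho\,p(\frac34)-p(\frac14)}{\varrho-1},\qquad
p_-=\frac{\varrho\,p(\frac14)-p(\frac34)}{\varrho-1}.
$$

Each has the form $(t,t^2-\gamma)$ with $t\in[0,1]$, where

$$
\gamma=\frac{\varrho}{4(\varrho-1)^2}\le\frac1{8\bar\delta},\qquad t(1-t)=\frac3{16}-\gamma .
$$

Since $\bar\delta\ge4$, we have $\bar\delta\gamma\le3/16-1/(4\bar\delta)$. By (9), $p_\pm\in\Omega$.

Choose $(p_\pm,X_\pm)\in\mathcal C$. By Lemma 1,

$$
X=\frac{\varrho X_++X_-}{\varrho+1},\qquad X'=\frac{X_++\varrho X_-}{\varrho+1}
$$

are Lyapunov matrices at $\frac34$ and $\frac14$. As $X_\pm\succeq0$, we have $X\preceq\varrho X'$ and $X'\preceq\varrho X$. Substitution in (10) completes the proof. ∎

*Proof of Proposition 3.* Put $\tau=h^2/(16r)$ and $E=\{t\in[h,1-h]:\tau_\Omega(t)\ge\tau\}$. Lemma 2 gives the bound on the measure of the complement.

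Let $\mathcal C'$ be the set of $(p,X)\in\mathcal C$ with $p\in[0,1]\times[-1,1]$. It is compact and convex, and by Lemma 1 it contains a pair with $X\succ0$. Let $(\bar p,\bar X)$ maximize $\det X$ on $\mathcal C'$. Differentiating along segments gives $\operatorname{tr}(\bar X^{-1}X)\le\nu$. Hence $X\preceq\nu\bar X$ throughout $\mathcal C'$.

Fix $\vartheta\in E$ and use the affine coordinates $(x-\vartheta,\ y-2\vartheta x+\vartheta^2)$, in which $p(\vartheta)$ is the origin. The projection of $\mathcal C'$ on the plane contains $(\pm h,h^2)$ and $(0,-\tau)$. The lower sides of this triangle have slope at most $2h\le1$ in modulus, so it contains the square $[-\tau/2,\tau/2]^2$.

Both coordinates of $\bar p$ are at most $2$ in modulus. With $\lambda=\tau/5$, the point $p'=-\lambda\bar p/(1-\lambda)$ therefore lies in the square. Choose $(p',X')\in\mathcal C'$ and set $X_\vartheta=\lambda\bar X+(1-\lambda)X'$. Then $(p(\vartheta),X_\vartheta)\in\mathcal C'$ and $X_\vartheta\succeq\lambda\bar X$. By Lemma 1, $X_\vartheta$ is a Lyapunov matrix. ∎

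## Appendix B. Proof of Proposition 4

### B.1 Lower bound

Apply Proposition 3 with $h=1/(4\ell)$, and fix $\vartheta\in E$. Put

$$
s(z)=\frac{1-z}{1+z},\qquad T=(I-A)^{-1}(I+A),\qquad F_\vartheta(z)=\det(I-zT).
$$

Then $\|T\|_{X_\vartheta}\le1$ and $(1+z)(s(z)I-A)=(I-A)(I-zT)$. By (5),

$$
\beta(s(z),\vartheta)=e_1(z)e_2(\vartheta)F_\vartheta(z),\qquad
\phi_\vartheta(s(z))=(1+z)(I-zT)^{-1}b',
$$

where $e_1(z)=1/[(1+z)^\nu q(s(z))]$, and $e_2(\vartheta)\ne0$ and $b'\ne0$ do not depend on $z$.

On the circle $|z|=\varsigma:=1-1/(2\nu Q)$,

$$
\tfrac12\|b'\|_{X_\vartheta}\le\|(I-zT)^{-1}b'\|_{X_\vartheta}\le2\nu Q\,\|b'\|_{X_\vartheta}.
$$

Define the parameter-independent weight $a_0(z)=|(1+z)e_1(z)|/\|\psi(s(z))\|_{\bar X}$. The identity $\psi=\beta\phi_\vartheta$ gives

$$
a_0(z)|F_\vartheta(z)|=\frac{\|\psi(s(z))\|_{X_\vartheta}}{\|\psi(s(z))\|_{\bar X}}\cdot\frac1{|e_2(\vartheta)|\,\|(I-zT)^{-1}b'\|_{X_\vartheta}} .
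$$

On $|z|=\varsigma$, this quantity varies by a factor of at most $4\nu Q\sqrt{80\nu r}/h$.

For $|z|=1$, each eigenvalue $w$ of $T$ satisfies $|1-wz|\ge1/Q$. Thus $|1-\varsigma wz|/|1-wz|$ is within $1/(2\nu)$ of $1$, and

$$
\tfrac12\le|F_\vartheta(\varsigma z)/F_\vartheta(z)|\le2 .
$$

Take $a(\omega)=a_0(\varsigma z)/|e_1(z)|$, where $s(z)=\mathrm j\omega$. For $\vartheta\in E$, the function $a|\beta|$ varies over frequency by a factor of at most $16\nu Q\sqrt{80\nu r}/h$.

Every point of $[0,1]$ is within $2h$ of $E$. Moving the parameter by $2h$ changes $|\beta|$ by a factor of at most $e^{1/2}$. Therefore

$$
\chi\le64e\,\nu Q\ell\sqrt{80\nu r},
$$

which proves a). ∎

### B.2 Upper bound

*A polynomial inequality.* Choose $a$ so that the ratio in Definition 2 is at most $2\chi$, and put $w(t)=1/\sup_\omega a(\omega)|\beta(\mathrm j\omega,t)|$. Then $\log w$ is $\ell$-Lipschitz. Every $D=\beta(\mathrm j\omega,\cdot)$, including the limit $\omega=\infty$, satisfies

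$$
w(t)|D(t)|\le2\chi\,w(x)|D(x)|,\qquad t,x\in[0,1]. \tag{11}
$$

On polynomials of degree at most $d$, let $\|f\|_w=\max_{[0,1]}w|f|$.

Let $x\in[0,1]$ and $\deg\tilde v<d$. Put $J=\{t\in[0,1]:|t-x|\le1/(2\ell)\}$, so that $1/(2\ell)\le|J|\le1/\ell$. Outside $J$, we have $|\tilde v|\le2\ell|(t-x)\tilde v|$. On $J$, the weight varies by a factor of at most $e$, and $|\tilde v|\le\max_J|((t-x)\tilde v)'|$. Markov's inequality gives

$$
\|\tilde v\|_w\le4e\,d^2\ell\,\|(t-x)\tilde v\|_w .
$$

Let $R=(t-x)\tilde v+uD$ with $u\in\mathbb C$. Then $u=R(x)/D(x)$, so (11) gives $\|uD\|_w\le2\chi\|R\|_w$. It follows that $\|\tilde v\|_w\le12e\,d^2\ell\chi\|R\|_w$.

Let $\|\cdot\|_*$ be the Hermitian norm that John's theorem associates with $\|\cdot\|_w$, and put $\Xi=50\,d^{5/2}\ell\chi$. Since $12e\sqrt2<50$, and $R\ne0$ when $(u,\tilde v)\ne0$,

$$
\|(t-x)\tilde v+uD\|_*^2>\tau\|\tilde v\|_*^2
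\qquad\text{for }(u,\tilde v)\ne0,\quad0\le\tau\le\Xi^{-2}. \tag{12}
$$

*The vertex matrices.* Suppose that the points of the relaxation are $(x_i,x_i^2-\tau_i)$, with $x_i\in[0,1]$ and $0\le\tau_i\le\Xi^{-2}$. Write $D_{g,u}(t)=\boldsymbol c(t)g+\beta_0(t)u$. Apply the KYP lemma to (12), with input $(u,\tilde v)$. It gives Hermitian matrices $X_i$ such that

$$
\|(t-x_i)\tilde v+D_{g,u}\|_*^2-\tau_i\|\tilde v\|_*^2>2\operatorname{Re}g^*X_i(\Sigma g+bu) \tag{13}
$$

for all $(g,u,\tilde v)\ne0$.

Given $g\ne0$, choose $u$ with $D_{g,u}(x_i)=0$, and set $\tilde v=-D_{g,u}/(t-x_i)$. Then (13) gives $\operatorname{Re}g^*X_iA(x_i)g<0$. Since $A(x_i)$ is Hurwitz, $X_i\succ0$.

*The certificate.* Identify $\mathbb C^{d+1}$ with polynomials in $t$. Then $\eta v=-v(0)$, $Zv=(v-v(0))/t$ and $A_{21}g+b_\theta u=D_{g,u}$. Let $P$ be the matrix of the following form in $\xi=(f;y;g;v)$, where $u=b^*(f-\Sigma g)/\nu$:

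$$
\|y-v-D_{g,u}\|_*^2+\mu\left(|v(0)|^2+\|f-\Sigma g-bu\|^2\right)-\epsilon_0\|\xi\|^2 .
$$

Direct substitution gives $\mu\Gamma-K^*PK=\epsilon_0K^*K$. As $K$ is injective, (2) holds for every $\epsilon_0>0$.

For $\epsilon_0=0$, the matrix $W(x_i)-\tau_iW_2-S(X_i)$ has the form

$$
\|x_iZv-v-D_{g,u}\|_*^2-\tau_i\|Zv\|_*^2-2\operatorname{Re}g^*X_if+\mu\left(|v(0)|^2+\|f-\Sigma g-bu\|^2\right).
$$

Where the last bracket vanishes, $v=t\tilde v$ and $f=\Sigma g+bu$, so the form is positive definite there by (13). By Finsler's lemma, all these finitely many forms are positive definite for large $\mu$. They remain so for small $\epsilon_0>0$. This proves (3).

*The polygons.* The points (4) have $\tau_i=x_i(1-x_i)/(\bar\delta-1)$, so $\bar\delta=\lceil\Xi^2\rceil$ suffices.

For a general polygon, let $m=\lceil\Xi/2\rceil$. Take $p(0)$, $p(1)$ and the $m$ points with $x_i=(i-\frac12)/m$ and $\tau_i=1/(4m^2)$. The latter are the intersections of consecutive tangents to the parabola at $0,1/m,\dots,1$. The hull therefore contains $p([0,1])$, and $N=m+2\le\Xi$. This proves b). ∎

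## Appendix C. Proof of Proposition 5

### C.1 Lower bound

Put $L=n/\nu$. We may assume $L>\varepsilon$, since otherwise the claim holds with any $c\le1$. Write

$$
\Lambda=\log(L/\varepsilon),\qquad s=\varepsilon+\mathrm j\omega_\vartheta,\qquad s'=L+\mathrm j\omega_\vartheta,\qquad D=q\,\beta(\cdot,\vartheta).
$$

We bound $\log|D(s')/D(s)|$ from above using the certificate, and from below using the accuracy.

*Use of the certificate.* Apply Proposition 3 with $h=1/4$, so that $E$ has measure at least $3/8$. Let $U(z)=\log\|q(z)\psi(z)\|_{\bar X}$. Up to an additive constant, $U$ is the average of $\log|\xi^*\bar X^{1/2}q\psi|$ over unit vectors $\xi$. Each function $\xi^*\bar X^{1/2}q\psi$ is a nonzero polynomial of degree less than $\nu$.

For any root $z_0$, the function $\log|(L+\mathrm jy-z_0)/(\varepsilon+\mathrm jy-z_0)|$ has constant sign in $y$. Its integral over $\mathbb R$ is

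$$
\pi\left(|L-\operatorname{Re}z_0|-|\varepsilon-\operatorname{Re}z_0|\right)\le\pi L .
$$

Summing over the roots and averaging over $\xi$,

$$
\int_{\mathbb R}\max\{0,\ U(L+\mathrm jy)-U(\varepsilon+\mathrm jy)\}\,dy\le\pi\nu L=\pi n .
$$

Hence some $\vartheta\in E$ has $U(s')-U(s)\le9n$. Fix this value. From $q\psi=D\phi_\vartheta$, inequality (6) and Proposition 3,

$$
\log|D(s')/D(s)|\le9n+\tfrac12\log(1280\nu r)+\Lambda. \tag{14}
$$

*Use of the accuracy.* Since $|\breve H|=1$ on the imaginary axis, $G=H/\breve H$ satisfies $|G-1|\le1/2$ there and at infinity. The principal logarithm thus satisfies $|\log G|\le\log2$ on the axis.

The function $\Phi(z)=\log[(s'-z)/(s-z)]$ is analytic on the closed left half-plane, has nonnegative real part there, and vanishes at infinity. The residue theorem for $\Phi G'/G$, followed by integration by parts, gives

$$
\Big|\sum_{\operatorname{Re}z<0}\operatorname{ord}_z(G)\,\Phi(z)\Big|
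=\frac1{2\pi}\Big|\int_{\mathrm j\mathbb R}\Phi'\log G\,dz\Big|
\le\frac{\log2}{2\pi}(2\Lambda+4)\le\frac\Lambda4+\frac12 .
$$

Here we used $|\Phi'(\mathrm j\omega_\vartheta+\mathrm jy)|\le\min\{1/\varepsilon,\ 1/|y|,\ L/y^2\}$.

In the left half-plane, the zeros of $D$ contribute negatively to $\operatorname{ord}G$. The zeros of $q\alpha$ and the poles of $\breve H$ contribute positively. Take real parts and, among the positive terms, keep only the $n$-fold pole $-\varepsilon+\mathrm j\omega_\vartheta$ of $\breve H$. This yields

$$
\log|D(s')/D(s)|=\sum_{D(z)=0}\operatorname{Re}\Phi(z)\ge n\log\frac{L+\varepsilon}{2\varepsilon}-\frac\Lambda4-\frac12. \tag{15}
$$

Combining (14) and (15), and using $n\ge2$,

$$
\log(1280\nu r)\ge(2n-\tfrac52)\Lambda-20n\ge(2n-3)(\Lambda-40).
$$

This proves a). ∎

### C.2 Exact representations of higher order

Let $m=\lfloor\nu/(2n)\rfloor$ and $L=1/m$, so that $\varepsilon\le L\le\min\{1,4n/\nu\}$. Put $\omega_i=\frac12+(i-\frac12)/m$ for $i=1,\dots,m$, and

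$$
q_\pm(s)=\prod_{i=1}^m(s\pm L-\mathrm j\omega_i),\qquad
\zeta=-L+\mathrm j\omega_\vartheta,\qquad
\gamma=\frac{q_+(\zeta)}{q_-(\zeta)}.
$$

Every factor of $\gamma$ has modulus at most one, and some $\omega_i$ is within $L/2$ of $\omega_\vartheta$. Hence $|\gamma|\le1/4$. Consider the Bezoutian

$$
B(s,\vartheta)=\frac{q_-(\zeta)q_+(s)-q_+(\zeta)q_-(s)}{s-\zeta}
=\frac{q_-(\zeta)\,q_+(s)}{s-\zeta}\left(1-\gamma\,\frac{q_-(s)}{q_+(s)}\right). \tag{16}
$$

It is a polynomial of degree at most $m-1$ in each variable, and its coefficient of $s^{m-1}$ is $q_-(\zeta)(1-\gamma)\ne0$. On the closed right half-plane, the last bracket has modulus in $[3/4,5/4]$. Therefore

$$
\beta=\frac{\left[\left((s+\varepsilon)^2+\omega_\vartheta^2\right)B(s,\vartheta)\,B(s^*,\vartheta)^*\right]^n}{q(s)},\qquad\alpha=\breve H\beta
$$

is a stable model of order $2nm$, with parameter degree at most $d=2nm\le2n/\varepsilon$.

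At $s=\mathrm j\omega$, discard the factors of $|\beta|^{1/n}$ that depend on only one variable. What remains is the product of two brackets from (16) and the two ratios $|\mathrm jy+\varepsilon|/|\mathrm jy+L|$, with $y=\pm\omega-\omega_\vartheta$. Both ratios lie in $[\varepsilon/L,1]$. One of them has $|y|\ge1/2$ and is at least $1/3$. Thus

$$
\chi\le\left(3\cdot\frac{25}9\cdot\frac L\varepsilon\right)^n\le\left(\frac{36n}{\nu\varepsilon}\right)^n .
$$

On the axis, the logarithmic $\vartheta$-derivatives of $s+\varepsilon-\mathrm j\omega_\vartheta$, $s-\zeta$, $q_-(\zeta)$ and the bracket in (16) are at most $1/\varepsilon$, $m$, $m^2/2$ and $2m^2/3$ in modulus. Their sum is at most $2/\varepsilon^2$, so we may take $\ell=4n/\varepsilon^2$. Proposition 4b) now proves b). ∎

### C.3 Approximation with fixed poles

Let $m=\lceil1/\varepsilon\rceil$ and $\omega_i=\frac12+(i-\frac12)/m$. The all-pass function

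$$
\Psi(s)=\prod_{i=1}^m\left(\frac{(s-\varepsilon)^2+\omega_i^2}{(s+\varepsilon)^2+\omega_i^2}\right)^{10n}
$$

has order $20nm\le25n/\varepsilon$.

Consider the two circles of radius $\varepsilon/2$ about $-\varepsilon\pm\mathrm j\omega_\vartheta$. On them, $|\breve H|\le(5\cdot\frac85)^n=8^n$. Each of their points is within $\varepsilon$ of a pole of $\Psi$ and at least $3\varepsilon/2$ from its mirror image, so $|1/\Psi|\le(2/3)^{10n}$. Hence $|\breve H/\Psi|\le7^{-n}$ on both circles.

Let $V$ be the sum of the principal parts of $\breve H/\Psi$ at the two centers. Cauchy's formula gives $|V|\le2\cdot7^{-n}$ on the imaginary axis. The function

$$
H=\breve H-\Psi V=\Psi\,(\breve H/\Psi-V)
$$

is proper, can be written over the denominator of $\Psi$, and has error at most $2/49$. Its numerator coefficients are continuous in $\vartheta$. Approximating them by polynomials, and slightly separating the repeated poles, keeps the error below $1/2$. This proves c). ∎

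## Appendix D. Proof of Proposition 6

For (8), we may take $Q=3/2$ and $\ell=\nu$. We claim that $\chi=2^{\nu/2}$.

Definition 2 gives $\chi^2\ge\kappa(0,\mathrm j\omega;1,0)$, and the right side tends to $2^\nu$ as $\omega\to\infty$. Conversely, the weight $a=|q(\mathrm j\omega)|\,[(\omega^2+1)(\omega^2+4)]^{-\nu/4}$ gives

$$
(a|\beta|)^{4/\nu}=\frac{\omega^2+(1+\vartheta)^2}{\omega^2+1}\cdot\frac{\omega^2+(1+\vartheta)^2}{\omega^2+4}.
$$

The two fractions vary over frequency by factors $(1+\vartheta)^2$ and $4/(1+\vartheta)^2$. Hence $\chi\le2^{\nu/2}$. Both bounds on $r$ now follow from Proposition 4.

Next let the $X_i$ be merely Hermitian. We may assume $\bar\delta\ge4$. Take $\varrho$, $p_\pm$ and $X_\pm$ as in Appendix A, and choose $(p(\frac12),X_\circ)\in\mathcal C$. With $x=4t-2$ and $x_0=(\varrho-1)/(\varrho+1)$,

$$
p(t)=\tfrac12x(x+x_0)\,p_++\tfrac12x(x-x_0)\,p_-+(1-x^2)\,p(\tfrac12).
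$$

Let $X(t)$ be the same combination of $X_+,X_-,X_\circ$. The weights sum to one and are nonnegative for $x_0\le|x|\le1$. This range consists of two intervals $J\subset[0.7,0.75]$ and $J'\subset[0.25,0.3]$, each of length $1/(2\varrho+2)$. By Lemma 1, $X(t)$ is a Lyapunov matrix for $A(t)$ on both.

Put $s=1/\nu$ and $s'=\nu$, so that $\Delta=\nu^2$. Choose $\vartheta\in J$ maximizing $\psi(s')^*X(t)\psi(s')$ over $J$, and $\vartheta'\in J'$ maximizing $\psi(s)^*X(t)\psi(s)$ over $J'$. A quadratic polynomial is bounded on $[0,1]$ by $C\varrho^2$ times its maximum modulus on either interval. So each norm ratio in (10) is at most $C\varrho$, and $\kappa\le C\varrho^2\nu^2$. On the other hand,

$$
\kappa=\left[\frac{(1/\nu+1+\vartheta)(\nu+1+\vartheta')}{(1/\nu+1+\vartheta')(\nu+1+\vartheta)}\right]^\nu\ge e^{-2}\left(\frac{17}{13}\right)^\nu .
$$

Since $\sqrt{17/13}>1.14$, the last claim follows. ∎
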